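# Limits of Gaussianizing the Input for Training Multi-Layer Perceptrons

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast natural gradient algorithm of Yang and Amari needs a Gaussian input, and they propose to make other inputs Gaussian by a preprocessing layer. We show that this layer can make a single neuron exponentially hard to represent with one hidden layer. Let the input have $n$ i.i.d. components, and let the required mean square error satisfy $C/\sqrt n\le\varepsilon\le c$. If the components are bounded, then after **any** Gaussianizing preprocessing, in any dimension, most tanh neurons with weights $\pm1$ need a student of size $\exp(\Omega(\varepsilon^{-2}))$. Size means the sum of the Lipschitz constants of the hidden units. For componentwise preprocessing of a non-Gaussian input, we bound the number of units with no restriction on their weights or output functions. When the input is a Lipschitz function of its Gaussianized version, the neuron with all weights one needs $\exp(\Theta(\varepsilon^{-2}\log(n\varepsilon^2)))$ units. For the neuron with all weights $1/\sqrt n$, we find the exact limiting error at every width between consecutive powers of $n$.

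## 1 Introduction

Natural gradient learning requires the inverse of the Fisher information matrix. For a perceptron with $n$ inputs and $m\ll n$ hidden neurons, Yang and Amari compute this inverse in $O(n^2)$ operations [17] and the natural gradient in $O(n)$ operations [18]. Their formulas assume a standard Gaussian input, as do the later unit-wise formulas in [1]. To remove this assumption, Section 3.4 of [17] maps a non-Gaussian input $x$ to a Gaussian vector $u$ and trains the perceptron on $u$. Many constructions of such maps are now available; see, for example, [2].

The Fisher matrix then has the required form, but the teacher is no longer a perceptron in the variable seen by the student. We ask how large the student must become and whether a better map could help. For bounded i.i.d. inputs, we prove that no map chosen independently of the teacher avoids an exponential loss in size at error $c/\sqrt n$. For componentwise maps and any non-Gaussian i.i.d. input of finite variance, we prove that every polynomial width leaves a constant error on a single neuron. The preprocessing causes this difficulty: under mild moment conditions, such a neuron is learned from nearly linearly many raw examples [19].

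The closest earlier results are depth separation theorems. Eldan and Shamir [5] allow arbitrary weights but use a specially constructed input density. Venturi et al. [16] treat oscillating functions of a sum of componentwise non-linearities under heavy-tailed product densities. The lower bounds in [3, 12, 15] restrict the weights. All of these fix the representation of the input. In our Theorem 1, the representation may be chosen to help the student, provided it is approximately Gaussian. Theorems 2 and 3 give matching upper and lower bounds under the standard Gaussian law with unrestricted hidden units. An error staircase like that in Theorem 2 was found in [7] for models with random, frozen hidden weights. Here all weights are optimized.

Section 2 describes the model and reduces error bounds to correlation bounds. Arbitrary preprocessing is treated in Section 3 and componentwise preprocessing in Section 4. Section 5 gives two examples. The auxiliary proofs are collected in the Appendix.

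## 2 Learning from a Preprocessed Input

### 2.1 Model of the input, the teacher and the student

The input $x=(x_1,\dots,x_n)$ has independent components with a common law $\mu$ of mean zero and variance one. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product, and $\gamma_d$ for the standard Gaussian law on $\mathbb R^d$.

A *preprocessed input* is a random vector $u\in\mathbb R^d$ jointly distributed with $x$. The dimension is arbitrary and randomization is allowed. Define

$$D(u)=\int\Big(\frac{dP_u}{d\gamma_d}\Big)^2d\gamma_d ,$$

with $D(u)=\infty$ if the density does not exist. Then $D(u)\ge1$, with equality exactly when $u$ is standard Gaussian.

The preprocessing is *componentwise* if $u\sim\gamma_n$ and $x_j=h(u_j)$ for a measurable function $h$. The transformation in [17], applied to each component, is the case $h=F_\mu^{-1}\circ\Phi$. Here $F_\mu$ and $\Phi$ are the distribution functions of $\mu$ and $\gamma_1$.

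A *student of width $m$* is a function

$$N(u)=\sum_{i=1}^m\varphi_i(v_i^Tu),\qquad |v_i|=1,\quad \varphi_i\in L^2(\gamma_1). \tag{1}$$

Its *size* is $\Lambda(N)=\sum_i\operatorname{Lip}(\varphi_i)$. A *tanh student* $\sum_i a_i\tanh(w_i^Tu+b_i)$ is a special case, of size $\sum_i|a_i|\,|w_i|$.

If the teacher outputs $f(x)$ plus independent centered noise, the generalization error exceeds the noise variance by

$$\mathcal E(f,N)=E\big[(f(x)-N(u))^2\big].$$

Our lower bounds concern this quantity, so they apply to every learning rule and every sample size.

Positive constants $c,C$ may change from line to line. They depend only on $\mu$ and, in Section 4, on $h$.

### 2.2 Error and correlation

For $w\in\{-1,1\}^n$, let $f_w(x)=\tanh(w^Tx)$. Fix a smooth probability density $\lambda$ supported in $[1,2]$. For a positive integer $k$, put

$$\tau=\sqrt{k/n},\qquad \Gamma_k(w,N)=\int\lambda(s)\,\big|E[N(u)e^{is\tau w^Tx}]\big|\,ds .$$

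**Lemma 1** *Assume that $\mu$ has a finite third absolute moment and $C\le k\le cn$. If $\Gamma_k(w,N)\le 1/(12\sqrt k)$, then $\mathcal E(f_w,N)\ge c/\sqrt k$.*

See Appendix 1 for the proof. All our teachers satisfy $|f|\le1$, so a student with $\|N\|>2$ has error greater than one. We therefore assume $\|N\|\le2$ when proving lower bounds.

## 3 Arbitrary Preprocessing

In this section $\mu$ is supported in $[-B,B]$. Necessarily $B\ge1$.

### 3.1 Sensitivity of the inverse map

Any map that produces independent components from a Gaussian vector is sensitive to noise, outside an exponentially unlikely event.

**Lemma 2** *There is $\kappa=\kappa(\mu)>0$ with the following property. Let $X:\mathbb R^d\to\mathbb R^n$ carry $\gamma_d$ to $\mu^{\otimes n}$. Let $u,u'$ be jointly Gaussian standard vectors with $E[u'u^T]=(1-1/r)I$, where $r\ge2$. For every fixed $J\subseteq\{1,\dots,n\}$,*

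$$E\exp\Big(-\frac12\sum_{j\in J}(X_j(u)-X_j(u'))^2\Big)\le e^{-\kappa|J|/r}.$$

The proof, in Appendix 2, uses hypercontractivity in the manner of the hashing lower bound in [10].

### 3.2 Correlation between plane waves

Define

$$\eta_t(w)=\sup_{\omega\in\mathbb R^d}\big|E\,e^{i(tw^Tx+\omega^Tu)}\big|,$$

and let $E_w$ denote the average over $w\in\{-1,1\}^n$.

**Lemma 3** *For every preprocessed input and $0<t\le1/(4B)$,*

$$E_w\,\eta_t(w)\le C\,D(u)\,e^{-ct^2n}.$$

This is the central estimate, so we prove it here. We split $u$ into $r$ independent parts. A large correlation forces $x$ to be nearly additive in these parts. Because $x$ is bounded, one part then moves many components by only $O(1/r)$, whereas Lemma 2 requires movements of order $1/\sqrt r$. The Cauchy–Schwarz argument in Step 2 is of the kind used by Gowers [8], and the counting of grids in Step 3 goes back to Erdős [6].

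**Proof of Lemma 3:**

*Step 1: reduction to a Gaussian $u$.* Choose $\omega_w$ and $\theta_w$ so that $E\,e^{i(tw^Tx+\omega_w^Tu+\theta_w)}$ is real and at least $\eta_t(w)/2$. Put

$$K(x,u)=E_w\,e^{i(tw^Tx+\omega_w^Tu+\theta_w)}.$$

Then $|K|\le1$ and $E_w\eta_t(w)\le2E|K|$. We shall show, for arbitrary $\omega_w,\theta_w$ and every coupling $Q$ of $\mu^{\otimes n}$ with $\gamma_d$, that

$$E_Q|K|\le Ce^{-c_0t^2n}. \tag{2}$$

This suffices. For $T>1$, restrict the law of $(x,u)$ to the event $dP_u/d\gamma_d\le T$, whose complement has probability at most $D(u)/T$. After division by $T$, the restricted measure has marginals dominated by $\mu^{\otimes n}$ and $\gamma_d$. Adding the normalized product of the two deficits completes it to a coupling $Q$. Hence

$$E|K|\le T\,E_Q|K|+D(u)/T,$$

and we take $T=e^{c_0t^2n/2}$.

To prove (2), append one Gaussian coordinate to $u$ to supply the randomness of $x$ given $u$. We may thus assume $x=X(u)$ for a Borel map $X$ into $[-B,B]^n$. Fix the constants

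$$r=\max\{2,\lceil224B^2/\kappa\rceil\},\qquad M=r^2+2,\qquad \delta=\frac1{2rM^{2r}} .$$

Write $u=(y_1+\dots+y_r)/\sqrt r$ with independent standard Gaussian vectors $y_l$, and regard $X$ and $K$ as functions of $y=(y_1,\dots,y_r)$. Put $\zeta=\frac12E|K|$, which we may assume positive. The set $\Omega_0=\{|K|\ge\zeta\}$ has probability at least $\zeta$. Let $p_l=\zeta^{9^l}$. If $p_r<e^{-t^2\delta^2n/2}$, then (2) holds. So assume

$$p_r\ge e^{-t^2\delta^2n/2}. \tag{3}$$

*Step 2: approximate additivity.* We construct sets $\Omega_0\supseteq\Omega_1\supseteq\dots\supseteq\Omega_r$ with $P(\Omega_l)\ge p_l$, and functions $A_l,\widetilde A_l$, such that

$$|X(y)-A_l(y_l)-\widetilde A_l(y_{-l})|\le\delta\sqrt n\qquad\text{on }\Omega_l. \tag{4}$$

Here $y_{-l}$ consists of all parts except $y_l$.

Given $\Omega_{l-1}$, write $z=y_{-l}$ and set

$$G_w(y_l,z)=1_{\Omega_{l-1}}\,\frac{\overline K}{|K|}\,e^{itw^TX}.$$

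Then

$$p_{l-1}\zeta\le E[1_{\Omega_{l-1}}|K|]=E_wE\big[G_w\,e^{i(\omega_w^Tu+\theta_w)}\big].$$

The last exponential is a product of a function of $y_l$ and a function of $z$, both of modulus one. Let $(y_l',z')$ be an independent copy of $(y_l,z)$. Two applications of the Cauchy–Schwarz inequality, together with Jensen's inequality in $w$, give

$$(p_{l-1}\zeta)^4\le E_wE\big[G_w(y_l,z)\overline{G_w(y_l',z)}\,\overline{G_w(y_l,z')}G_w(y_l',z')\big].$$

Put $\Delta=X(y_l,z)-X(y_l',z)-X(y_l,z')+X(y_l',z')$. The product depends on $w$ only through $e^{itw^T\Delta}$. Since $|t\Delta_j|\le1$,

$$0\le E_we^{itw^T\Delta}=\prod_j\cos(t\Delta_j)\le e^{-t^2|\Delta|^2/2}.$$

Using $p_{l-1}\le\zeta\le\frac12$ and (3), we obtain

$$P\big(y\in\Omega_{l-1},\ |\Delta|\le\delta\sqrt n\big)\ge p_{l-1}^8-e^{-t^2\delta^2n/2}\ge p_l .$$

Fix a value of $(y_l',z')$ for which the conditional probability is at least $p_l$. This defines $\Omega_l$, and (4) holds with $A_l(y_l)=X(y_l,z')$ and $\widetilde A_l(z)=X(y_l',z)-X(y_l',z')$.

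*Step 3: a part with small oscillation.* Draw $M$ independent copies $y_{l,1},\dots,y_{l,M}$ of each part. They form a grid of points

$$y_\alpha=(y_{1,\alpha_1},\dots,y_{r,\alpha_r}),\qquad \alpha\in\{1,\dots,M\}^r .$$

By Jensen's inequality, applied once for each part, the whole grid lies in $\Omega_r$ with probability at least $p_r^{M^r}$. On this event consider

$$R_{\alpha\beta}=X(y_\alpha)-X(y_\beta)-\sum_l\big(A_l(y_{l,\alpha_l})-A_l(y_{l,\beta_l})\big).$$

By (4), $|R_{\alpha\beta}|\le2\delta\sqrt n$ when $\alpha$ and $\beta$ differ in one index. Changing indices one at a time gives $|R_{\alpha\beta}|\le2r\delta\sqrt n$ in general. Thus each $R_{\alpha\beta}$ has $\ell^1$ norm at most $2r\delta n$.

Let $o_{lj}$ be the maximum minus the minimum of the $j$-th component of $A_l$ over the $M$ copies. For each $j$, choose $\alpha$ to attain all $r$ maxima and $\beta$ to attain all $r$ minima. This shows that

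$$\sum_l o_{lj}\le2B+\sum_{\alpha,\beta}|(R_{\alpha\beta})_j| .$$

Summing over $j$ gives $\sum_{l,j}o_{lj}\le(2B+1)n\le3Bn$. Hence there is a fixed $l$ for which the event

$$\mathcal G=\Big\{\text{the grid lies in }\Omega_r,\quad \sum_jo_{lj}\le3Bn/r\Big\}$$

has probability at least $p_r^{M^r}/r$.

*Step 4: comparison with Lemma 2.* Define $o'_{lj}$ like $o_{lj}$, using only the first $M-2$ copies. The event $\mathcal G$ is invariant under permutations of the copies of part $l$. A random permutation moves a specified maximizer or minimizer into the last two positions with probability at most $4/M$. Therefore $P(o'_{lj}\ne o_{lj}\mid\mathcal G)\le4/M$. By Markov's inequality, there is an event $\mathcal G'\subseteq\mathcal G$, of at least half its probability, on which at most $8n/M$ indices $j$ have $o'_{lj}\ne o_{lj}$.

Let $J=\{j:o'_{lj}\le6B/r\}$. Take $\alpha=(M,\dots,M)$, and obtain $\beta$ by changing its $l$-th index to $M-1$. On $\mathcal G'$ we have $|J|\ge n/2$. Separating the indices with $o'_{lj}\ne o_{lj}$ from the others, we also have

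$$\sum_{j\in J}(X_j(y_\alpha)-X_j(y_\beta))^2\le4B^2\frac{8n}M+2n\Big(\frac{6B}r\Big)^2+8\delta^2n\le\frac{112B^2n}{r^2}.$$

Under the unconditioned law of the grid, $J$ is independent of $(y_\alpha,y_\beta)$, because they use different copies. The Gaussian vectors $u$ belonging to $y_\alpha$ and $y_\beta$ have correlation $1-1/r$. Conditioning on $J$, Lemma 2 and Markov's inequality yield

$$\frac{p_r^{M^r}}{2r}\le P(\mathcal G')\le\exp\Big(\frac{56B^2n}{r^2}-\frac{\kappa n}{2r}\Big)\le e^{-\kappa n/(4r)}.$$

Thus $\zeta\le Ce^{-cn}$. Since $t\le1$, this proves (2).
Q.E.D.

### 3.3 Lower bound on the size of the student

We pass from plane waves to students one unit at a time, as in the discriminator method [9].

**Lemma 4** *If $\|N\|\le2$ and $\Lambda(N),D(u)$ are finite, then*

$$\big|E[N(u)e^{itw^Tx}]\big|\le C(1+\Lambda(N))\,D(u)\,\eta_t(w)^{1/2}.$$

Appendix 3 contains the proof.

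**Theorem 1** *Let $\mu$ have bounded support and let $C\le k\le cn$. Let $u$ be any preprocessed input, of any dimension, with $D(u)\le e^{ck}$.*

*(a) For all but a fraction $e^{-ck}$ of the vectors $w\in\{-1,1\}^n$, every student with $\Lambda(N)\le e^{ck}$ satisfies*

$$\mathcal E(f_w,N)\ge c/\sqrt k .$$

*(b) There is a tanh teacher $f$ with at most $C\sqrt k$ hidden neurons and $|f|\le1$ such that every student with $\Lambda(N)\le e^{ck}$ satisfies $\mathcal E(f,N)\ge1/4$.*

**Proof:** Let $c_1$ be the constant in the exponent of Lemma 3, and take $c\le c_1/20$ small enough that $2\tau\le1/(4B)$.

(a) The average over $w$ of $\int\lambda(s)\eta_{s\tau}(w)^{1/2}ds$ is at most $CD(u)^{1/2}e^{-c_1k/2}$. By Markov's inequality and Lemma 4, outside a fraction $e^{-c_1k/4}$ of the $w$, all the students in question satisfy

$$\Gamma_k(w,N)\le C(1+\Lambda(N))D(u)^{3/2}e^{-c_1k/4}\le Ce^{-c_1k/8}.$$

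Lemma 1 applies once $k$ exceeds a constant.

(b) Choose $w$ with $\eta_\tau(w)\le CD(u)e^{-c_1k}$, and put $Y=\tau w^Tx$. The characteristic function of $\mu$ has modulus at most $e^{-t^2/4}$ near zero. Hence $\|\sin Y\|^2\ge(1-e^{-k})/2\ge0.49$. By Lemma 4, $|\langle N,\sin Y\rangle|\le0.01$ for large $k$. It follows that $\|N-\sin Y\|\ge0.68$.

Take points $t_0<\dots<t_L$ with spacing $1/20$ covering $[-100\sqrt k,100\sqrt k]$, where $L=O(\sqrt k)$. Define

$$f=\sin t_0+\sum_{i=1}^L(\sin t_i-\sin t_{i-1})\frac{1+\tanh(A(Y-t_i))}2 .$$

This is a convex combination of the values $\sin t_i$, so $|f|\le1$. Its constant term is a neuron with zero weights. For large $A$, it is within $1/10$ of $\sin Y$ whenever $|Y|\le100\sqrt k$. The remaining event has probability at most $10^{-4}$, because $EY^2=k$. Thus $\|f-\sin Y\|\le0.11$ and $\|f-N\|\ge1/2$.
Q.E.D.

**Remark 1** *Each kind of restriction in Theorem 1 is needed. A map adapted to one teacher can put the Gaussianized value of $w^Tx$ in $u_1$, so exceptional teachers must be allowed. If $\mu$ has no atoms, a measure isomorphism encodes all of $x$ in one Gaussian coordinate, and one unrestricted unit then represents every teacher. Finally, for uniform inputs the choice $u=x$ has $D(u)=e^{O(n)}$ and permits zero error. When $k$ is proportional to $n$, the allowed value of $\log D(u)$ is therefore optimal up to a constant factor.*

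## 4 Componentwise Preprocessing

Now let $x_j=h(u_j)$ with $u\sim\gamma_n$. The law $\mu$ may be unbounded, but we assume it is not Gaussian. Put

$$\rho=E[u_1h(u_1)],\qquad \nu=1-\rho^2>0 .$$

Then $h(s)=\rho s+\sqrt\nu\,g(s)$, where $g$ has norm one and is orthogonal to $1$ and $s$ in $L^2(\gamma_1)$. No bound on the size of the student is imposed in this section.

### 4.1 Correlation with symmetric functions

Let $H_a$ be the orthonormal Hermite polynomials and $H_\alpha(u)=\prod_jH_{\alpha_j}(u_j)$. A multi-index $\alpha$ has *type* $(p,q)$ if exactly $p$ entries are at least two and exactly $q$ entries equal one. A function has type $(p,q)$ if its expansion contains only such indices.

**Lemma 5** *Let $F\in L^2(\gamma_n)$ have type $(p,q)$ and be invariant under permutations of the coordinates. Every student of width $m$ satisfies*

$$|\langle N,F\rangle|^2\le\frac{m\,4^{p+q}}{\binom np}\,\|N\|^2\|F\|^2 .$$

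The proof, in Appendix 4, is a rank argument related to the partial derivative method [13].

For upper bounds we use a standard fact (see [14]):

**(P)** A polynomial of degree at most $a$ in $e$ linear forms is an $L^2(\gamma_n)$ limit of tanh students of width $(a+1)\binom{e+a}a$.

Indeed, these polynomials have a basis of at most $\binom{e+a}a$ powers $(v^Tu)^i$ with $i\le a$. Choose $b$ with $\tanh^{(i)}(b)\ne0$. The $i$-th difference quotients at zero of $s\mapsto\tanh(b+sv^Tu)$ use $i+1$ units. They converge to $\tanh^{(i)}(b)(v^Tu)^i$ and are dominated by a multiple of $|v^Tu|^i$.

### 4.2 Exact error at polynomial width

Consider the teacher $f^\circ(x)=\tanh(n^{-1/2}\sum_jx_j)$, and write $\tanh=\sum_a\widehat\varphi_aH_a$. Define

$$Q_{pq}=\Big[\binom np\binom{n-p}q\Big]^{-1/2}\sum_{S,T}\ \prod_{j\in S}g(u_j)\prod_{j\in T}u_j ,$$

where $S,T$ range over disjoint sets of sizes $p,q$. These functions are symmetric and orthonormal, and $Q_{pq}$ has type $(p,q)$.

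**Lemma 6** *Fix $p,q$ and let $n\to\infty$.*

*(a) $\langle f^\circ,Q_{pq}\rangle\to c_{pq}:=\widehat\varphi_{p+q}\binom{p+q}p^{1/2}\nu^{p/2}\rho^q$, and $\|f^\circ\|^2\to\sum_{p,q}c_{pq}^2$.*

*(b) For each $\delta>0$ and all large $n$, some tanh student of width $O(n^p)$ is within $\delta$ of $Q_{pq}$. The implied constant depends on $p,q,\delta,h$.*

Part (a) is a form of the classical limit theory of symmetric statistics [4]. Both parts are proved in Appendix 5.

**Theorem 2** *Let $\mu$ be non-Gaussian and the preprocessing componentwise. Fix an integer $k\ge0$, and suppose that $m/n^k\to\infty$ and $m/n^{k+1}\to0$. Then*

$$\lim_{n\to\infty}\ \inf_N\mathcal E(f^\circ,N)=e_k:=\sum_{a>k}\widehat\varphi_a^{\,2}\,P\big(\operatorname{Bin}(a,\nu)>k\big)>0 . \tag{5}$$

*The infimum may be taken over all students of width $m$ or over tanh students of width $m$.*

**Proof:** Note that $e_k=\sum_{p>k}\sum_qc_{pq}^2$. It is positive because tanh is not a polynomial.

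For fixed $p>k$ and $q$, Lemma 5 gives $\langle N,Q_{pq}\rangle\to0$ uniformly over students with $\|N\|\le2$. Apply Bessel's inequality to $f^\circ-N$ and any finite collection of these $Q_{pq}$. By Lemma 6(a), exhausting the indices shows that the lower limit is at least $e_k$.

Conversely, fix $L$ and $\delta$. By Lemma 6(b), the function $\sum_{p\le k,\,q\le L}c_{pq}Q_{pq}$ is within $\delta$ of a tanh student of width $O(n^k)$, which is eventually at most $m$. By Lemma 6(a), the squared distance of this function from $f^\circ$ tends to $e_k+\sum_{p\le k,\,q>L}c_{pq}^2$. Let $\delta\to0$ and $L\to\infty$.
Q.E.D.

**Remark 2** *The fast algorithm of [17] is designed for $m\ll n$. In this range the limiting error is at least $e_0=\sum_a\widehat\varphi_a^{\,2}(1-\rho^{2a})$, which is at least a fraction $\nu$ of the limiting variance of the teacher.*

### 4.3 Error up to exponential width

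Let $f_{\mathbf 1}(x)=\tanh(\sum_jx_j)$.

**Theorem 3** *Let $\mu$ be non-Gaussian with a finite third absolute moment, let the preprocessing be componentwise, and let $C\le k\le cn$.*

*(a) Every student of width $m\le(n/k)^{\nu k/8}$ has $\mathcal E(f_{\mathbf 1},N)\ge c/\sqrt k$.*

*(b) If $h$ is Lipschitz, some tanh student of width at most $(n/k)^{2k}$ has $\mathcal E(f_{\mathbf 1},N)\le C/\sqrt k$.*

*Consequently, for Lipschitz $h$ and $C/\sqrt n\le\varepsilon\le c$, the least width that achieves error $\varepsilon$ is*

$$\exp\big(\Theta(\varepsilon^{-2}\log(n\varepsilon^2))\big). \tag{6}$$

**Proof:** (a) Let $\pi_0,\pi_1,\pi_2$ be the squared norms of the parts of $e^{ith}$ of Hermite degree zero, one, and at least two. They sum to one. As $t\to0$, we have $(e^{ith}-1)/(it)\to h$ in $L^2$, and always $\|e^{ith}-1\|\le |t|$. So for small $t$,

$$\pi_2\ge\nu t^2/2,\qquad \pi_1+\pi_2\le t^2 .$$

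The function $e^{it\sum_jx_j}=\prod_je^{ith(u_j)}$ is symmetric, and so is its part of each type. The squared norms of these parts form the multinomial distribution with $n$ trials and probabilities $\pi_0,\pi_1,\pi_2$. For $t\in[\tau,2\tau]$, the mean of $p$ is at least $\nu k/2$ and the mean of $p+q$ is at most $4k$. By the Chernoff bounds, the types outside

$$p\ge\nu k/4,\qquad p+q\le8k$$

have total squared norm at most $2e^{-\nu k/16}$.

There are at most $64k^2$ remaining types, and each satisfies $\binom np\ge(n/8k)^{\nu k/4}$. Lemma 5 and the Cauchy–Schwarz inequality give

$$\big|E[Ne^{it\sum_jx_j}]\big|\le\|N\|\Big(\sqrt2\,e^{-\nu k/32}+8k\big[m\,4^{8k}(8k/n)^{\nu k/4}\big]^{1/2}\Big).$$

The expression in square brackets is at most $[4^8\,8^{\nu/4}(k/n)^{\nu/8}]^k$. This is at most $e^{-k}$ when $k/n$ is small enough. Hence $\Gamma_k(\mathbf 1,N)\le Ce^{-ck}$, and Lemma 1 applies.

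(b) Put $S=\sum_jh(u_j)$ and $G=\tanh(\tau S)$. Estimate (8) in Appendix 1 gives

$$\|f_{\mathbf 1}-G\|^2\le E(1-|\tanh\tau S|)^2\le C/\sqrt k,$$

$$E|\nabla_uG|^2\le\operatorname{Lip}(h)^2\,k\,E\operatorname{sech}^4(\tau S)\le C\sqrt k .$$

Since $E|\nabla G|^2=\sum_\alpha(\alpha_1+\dots+\alpha_n)\langle G,H_\alpha\rangle^2$, truncating $G$ at degree $k$ causes squared error at most $C/\sqrt k$. By (P), the truncation is a limit of tanh students of width

$$(k+1)\binom{n+k}k\le(4en/k)^k\le(n/k)^{2k}.$$

Finally, (6) follows by taking $k$ to be a suitable constant multiple of $\varepsilon^{-2}$ in each part.
Q.E.D.

## 5 Raw Input vs. Gaussianized Input

### 5.1 Uniform input

For the uniform law on $[-\sqrt3,\sqrt3]$, the map is $h=\sqrt3(2\Phi-1)$. It is Lipschitz, and $\rho=E h'(u_1)=\sqrt{3/\pi}$. All three theorems apply.

**Table 1:** Cost of error $\varepsilon$ on $\tanh(w^Tx)$ for uniform input, $C/\sqrt n\le\varepsilon\le c$

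| Preprocessing | Teacher | Cost of the student |
|---|---|---|
| None | Any $w\in\{\pm1\}^n$ | Width $1$ and size $\sqrt n$ suffice |
| Componentwise | $w=\mathbf 1$ | Width $\exp(\Theta(\varepsilon^{-2}\log(n\varepsilon^2)))$ |
| Any Gaussianization | Most $w\in\{\pm1\}^n$ | Size $\exp(\Omega(\varepsilon^{-2}))$ |

### 5.2 Binary input

A symmetric binary input is Gaussianized by $u_j=x_j|Z_j|$ with independent standard Gaussian $Z_j$. Here $h=\operatorname{sign}$ and $\nu=1-2/\pi$. No information is lost. Nevertheless, by Remark 2, every student of width $o(n)$ asymptotically misses more than 36% of the variance of $f^\circ$.

## 6 Conclusions

Gaussianizing a non-Gaussian input makes the Fisher matrix easy to invert, but it can remove the teacher from the reach of any student of moderate size. For bounded i.i.d. inputs, this happens for every Gaussianizing map chosen independently of the teacher. For componentwise maps, we have found the exact limiting error of a single neuron at widths between consecutive powers of $n$. When $h$ is Lipschitz, we have also found the order of the error up to exponential width.

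These results leave the formulas of [17] for Gaussian inputs intact, and they do not exclude fast methods that work with the Fisher matrix of the raw input. We do not know whether the logarithmic factor in (6) is necessary for arbitrary preprocessing.

## 7 Appendix

**Appendix 1** *Proof of Lemma 1:*

Let $S=w^Tx$ and $Z\sim\gamma_1$. By the Berry–Esseen theorem, the distribution functions of $S$ and $\sqrt nZ$ differ by at most $C/\sqrt n$. For continuous $G$ of total variation $V(G)$, integration by parts gives

$$|EG(S)-EG(\sqrt nZ)|\le C\,V(G)/\sqrt n . \tag{7}$$

In particular, for a fixed integrable $G\ge0$ of this kind and $k\le n$,

$$EG(\tau S)\le C_G/\sqrt k . \tag{8}$$

Let $\psi(v)=\int\lambda(s)\sin(sv)\,ds$. This is an odd Schwartz function. By the Riemann–Lebesgue lemma, $\int_0^\infty\psi=\int\lambda(s)s^{-1}ds\ge\frac12$. Put $F=\psi(\tau S)$. Then $\|F\|^2\le C/\sqrt k$ by (8), and (7) gives

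$$\sqrt k\,\langle f_w,F\rangle=\frac1{\sqrt{2\pi}}\int\tanh(v/\tau)\psi(v)e^{-v^2/2k}dv+O(\tau).$$

As $\tau\to0$ and $k\to\infty$, the integral tends to $2\int_0^\infty\psi\ge1$. Hence $\langle f_w,F\rangle\ge1/(6\sqrt k)$ in the stated range. Since $|\langle N,F\rangle|\le\Gamma_k(w,N)$,

$$\|f_w-N\|^2\ge\frac{\langle f_w-N,F\rangle^2}{\|F\|^2}\ge\frac c{\sqrt k}.$$

Q.E.D.

**Appendix 2** *Proof of Lemma 2:*

Nelson's inequality [11] states that standard Gaussian vectors with correlation $\varrho\in[0,1]$ satisfy $E[G(u)G(u')]\le\|G\|_{L^{1+\varrho}(\gamma_d)}^2$.

Let $b_v(s)=(2/\pi)^{1/4}e^{-(s-v)^2}$, so that $\int b_v(s)b_v(s')\,dv=e^{-(s-s')^2/2}$. Apply the inequality to $G(u)=\prod_{j\in J}b_{v_j}(X_j(u))$ and integrate over all $v_j$. Because the $X_j(u)$ are independent, the expectation in the lemma is at most

$$Z(1+\varrho)^{|J|},\qquad Z(p)=\int\|b_v\|_{L^p(\mu)}^2\,dv,\qquad \varrho=1-1/r .$$

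We have $Z(2)=1$. Also $0<Z(1)<1$, since $b_v$ is $\mu$-almost surely constant for at most one $v$. Put $\theta=(1-\varrho)/(1+\varrho)\ge1/(2r)$. The interpolation inequality $\|b_v\|_{1+\varrho}\le\|b_v\|_1^\theta\|b_v\|_2^{1-\theta}$ and Hölder's inequality in $v$ give $Z(1+\varrho)\le Z(1)^\theta$. Take $\kappa=-\frac12\log Z(1)$.
Q.E.D.

**Appendix 3** *Proof of Lemma 4:*

Write $\eta=\eta_t(w)$ and $D=D(u)$. For a unit vector $v$, the Cauchy–Schwarz inequality shows that $Y=v^Tu$ satisfies $E|Y|\le\sqrt D$ and $EY^2\le\sqrt{3D}$.

Let $\phi$ be 1-Lipschitz with $\phi(0)=0$. Multiply it by the piecewise linear cutoff that equals one on $[-R,R]$ and zero outside $[-2R,2R]$, and call the product $\phi_R$. With respect to Lebesgue measure, $\|\phi_R\|_2\le CR^{3/2}$ and $\|\phi_R'\|_2\le CR^{1/2}$. Splitting the frequency axis at $\pm1/R$, the Cauchy–Schwarz inequality and Plancherel's identity give

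$$\|\widehat{\phi_R}\|_1\le C\big(R^{-1/2}\|\phi_R\|_2+R^{1/2}\|\phi_R'\|_2\big)\le CR .$$

By Fourier inversion,

$$|E[\phi(Y)e^{itw^Tx}]|\le CR\eta+E[|Y|1_{|Y|>R}]\le CR\eta+\sqrt{3D}/R .$$

Optimizing $R$ bounds this by $CD\sqrt\eta$.

Apply this bound, after scaling, to each $\varphi_i-\varphi_i(0)$. The remaining constant satisfies $|N(0)|\le2+\Lambda(N)\sqrt D$ and contributes at most $|N(0)|\eta$. Since $\eta\le1$, the lemma follows.
Q.E.D.

**Appendix 4** *Proof of Lemma 5:*

Write $u=(y+z)/\sqrt2$ with independent standard Gaussian vectors $y,z$. In one dimension,

$$H_a\Big(\frac{y+z}{\sqrt2}\Big)=2^{-a/2}\sum_{b=0}^a\binom ab^{1/2}H_b(y)H_{a-b}(z). \tag{9}$$

Set $\widetilde H_0=1$ and $\widetilde H_1=\sqrt2\,y$. For $a\ge2$, obtain $\widetilde H_a(y,z)$ by deleting the terms $b=0$ and $b=a$ from (9) and dividing by $1-2^{1-a}$. These functions are mutually orthogonal, and

$$\|\widetilde H_a\|^2\le2,\qquad E[\widetilde H_aH_{a'}(u)]=\delta_{aa'} .$$

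Replace each factor $H_{\alpha_j}(u_j)$ in the expansion of $F$ by $\widetilde H_{\alpha_j}(y_j,z_j)$. The resulting function $\widetilde F(y,z)$ satisfies

$$\langle N,\widetilde F\rangle=\langle N,F\rangle,\qquad\|\widetilde F\|^2\le2^{p+q}\|F\|^2 .$$

Let $N_{ab}$ and $\widetilde F_{ab}$ be the parts of Hermite degree $a$ in $y$ and $b$ in $z$, viewed as Hilbert–Schmidt kernels. By (9), the $i$-th unit contributes a multiple of $H_a(v_i^Ty)H_b(v_i^Tz)$ to $N_{ab}$. So $N_{ab}$ has rank at most $m$ and trace norm at most $\sqrt m\,\|N_{ab}\|$.

Decompose $\widetilde F_{ab}=\sum_{|S|=p}\widetilde F_{ab,S}$ according to the set $S=\{j:\alpha_j\ge2\}$ of the original index. Every Hermite term of $\widetilde F_{ab,S}$ involves exactly the $z$-coordinates in $S$, and a set of $p+q$ $y$-coordinates that contains $S$. These pieces are orthogonal. By symmetry, each has norm $\binom np^{-1/2}\|\widetilde F_{ab}\|$.

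Take functions $U(y)$ and $V(z)$ of norm one. Let $U_S$ and $V_S$ be their projections onto the Hermite terms just described. Then $\sum_S\|V_S\|^2\le1$ and $\sum_S\|U_S\|^2\le\binom{p+q}p\le2^{p+q}$. Therefore

$$|\langle UV,\widetilde F_{ab}\rangle|\le\binom np^{-1/2}\|\widetilde F_{ab}\|\sum_S\|U_S\|\|V_S\|\le\Big(\frac{2^{p+q}}{\binom np}\Big)^{1/2}\|\widetilde F_{ab}\| .$$

This bounds the operator norm of $\widetilde F_{ab}$. By the duality of the trace and operator norms,

$$|\langle N,F\rangle|\le\Big(\frac{m2^{p+q}}{\binom np}\Big)^{1/2}\sum_{a,b}\|N_{ab}\|\|\widetilde F_{ab}\|\le\Big(\frac{m4^{p+q}}{\binom np}\Big)^{1/2}\|N\|\|F\| .$$

Q.E.D.

**Appendix 5** *Proof of Lemma 6:*

(a) First replace tanh by $s\mapsto e^{its}$. By independence, its inner product with $Q_{pq}$ is

$$\Big[\binom np\binom{n-p}q\Big]^{1/2}\big(E[g(u_1)e^{itx_1/\sqrt n}]\big)^p\big(E[u_1e^{itx_1/\sqrt n}]\big)^q\big(Ee^{itx_1/\sqrt n}\big)^{n-p-q}.$$

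This tends to $(it\sqrt\nu)^p(it\rho)^qe^{-t^2/2}/\sqrt{p!\,q!}$. The Hermite coefficients of $e^{its}$ are $(it)^ae^{-t^2/2}/\sqrt{a!}$, so the limit has the stated form.

Finite combinations of exponentials are dense in $L^2(\gamma_1)$. The difference between tanh and such a combination is bounded and continuous. By the central limit theorem, its norm at $n^{-1/2}\sum_jx_j$ tends to its Gaussian norm. Since $\|Q_{pq}\|=1$, the formula extends to tanh. The same theorem gives $\|f^\circ\|^2\to\sum_a\widehat\varphi_a^{\,2}=\sum_{p,q}c_{pq}^2$.

(b) Replace $g$ by a normalized Hermite truncation $g_0$. The old and new $Q_{pq}$ have inner product $\langle g,g_0\rangle^p$ for every $n$. We may therefore assume that $g$ is a polynomial.

For $|S|=p$, put

$$g_S=\prod_{j\in S}g(u_j),\qquad Y_S=\frac{\sum_{j\notin S}u_j}{\sqrt{n-p}},\qquad W_S=\binom{n-p}q^{-1/2}\sum_{\substack{|T|=q\\T\cap S=\emptyset}}\prod_{j\in T}u_j .$$

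Then $Q_{pq}=\binom np^{-1/2}\sum_Sg_SW_S$. Both $W_S$ and $H_q(Y_S)$ have norm one, and their inner product is $\prod_{i=0}^{q-1}(1-i/(n-p))^{1/2}\to1$. Define

$$Q'=\binom np^{-1/2}\sum_Sg_SH_q(Y_S).$$

Every Hermite term in $g_S(H_q(Y_S)-W_S)$ involves at most $p+q$ coordinates, including all of $S$. A given term therefore occurs for at most $2^{p+q}$ sets $S$. Consequently,

$$\|Q'-Q_{pq}\|^2\le2^{p+q}\|H_q(Y_S)-W_S\|^2\to0 .$$

Each of the $\binom np$ summands of $Q'$ is a polynomial of bounded degree in $p+1$ linear forms. Applying (P) to each summand completes the proof.
Q.E.D.

## References

[1] S. Amari, R. Karakida, and M. Oizumi. Fisher information and natural gradient learning of random deep networks. arXiv:1808.07172, 2018.

[2] S. S. Chen and R. A. Gopinath. Gaussianization. In *Advances in Neural Information Processing Systems 13*, 2000.

[3] A. Daniely. Depth separation for neural networks. In *Conference on Learning Theory*, 2017.

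[4] E. B. Dynkin and A. Mandelbaum. Symmetric statistics, Poisson point processes, and multiple Wiener integrals. *Annals of Statistics*, 11, 1983.

[5] R. Eldan and O. Shamir. The power of depth for feedforward neural networks. In *Conference on Learning Theory*, 2016.

[6] P. Erdős. On extremal problems of graphs and generalized graphs. *Israel Journal of Mathematics*, 2, 1964.

[7] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49, 2021.

[8] W. T. Gowers. A new proof of Szemerédi's theorem for arithmetic progressions of length four. *Geometric and Functional Analysis*, 8, 1998.

[9] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, and G. Turán. Threshold circuits of bounded depth. *Journal of Computer and System Sciences*, 46, 1993.

[10] R. Motwani, A. Naor, and R. Panigrahy. Lower bounds on locality sensitive hashing. *SIAM Journal on Discrete Mathematics*, 21, 2007.

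[11] E. Nelson. The free Markoff field. *Journal of Functional Analysis*, 12, 1973.

[12] E. Nichani, A. Damian, and J. D. Lee. Provable guarantees for nonlinear feature learning in three-layer neural networks. In *Advances in Neural Information Processing Systems 36*, 2023.

[13] N. Nisan and A. Wigderson. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.

[14] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

[15] I. Safran, D. Reichman, and P. Valiant. Depth separations in neural networks: separating the dimension from the accuracy. arXiv:2402.07248, 2024.

[16] L. Venturi, S. Jelassi, T. Ozuch, and J. Bruna. Depth separation beyond radial functions. *Journal of Machine Learning Research*, 23, 2022.

[17] H. H. Yang and S. Amari. Natural gradient descent for training multi-layer perceptrons. Manuscript, RIKEN; CiteSeer version, 1998.

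[18] H. H. Yang and S. Amari. The efficiency and the robustness of natural gradient descent learning rule. In *Advances in Neural Information Processing Systems 10*, 1997.

[19] R. Young. When does SGD learn a single neuron beyond Gaussian inputs? arXiv:2612.11027, 2026.
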